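# How Rarely Do Weak Outliers Cause Strong Ones? A Sharp Law and Optimal Tests for Confounded Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single outlier can falsify a causal graph if, according to that graph, a weak outlier must have caused a strong one. Tests that apply this principle to marginal outlier scores were developed for polytrees without hidden confounders. Elsewhere, cancellations can amplify an outlier by any factor. We determine how rare such amplification is when each mechanism is drawn independently of its inputs. For centred Gaussian coefficients of arbitrary scales, the $z$-score of a variable exceeds those of all its inputs by a factor $t\ge1$ with probability at most $\frac2\pi\arctan\frac1t$. This bound is attained. It holds on every DAG, under arbitrary confounding, and with scores estimated from as few as two samples. We extend the law to Gaussian process mechanisms and to small perturbations of any fixed linear model, and derive tests with false positive control. For confounded linear Gaussian models we then find, up to logarithmic factors, the smallest level at which *any* test can reject a candidate graph using a strong outlier. Marginal scores attain that level.

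## 1 Introduction

A causal graph supplied by an expert or an algorithm usually has to be judged without knowing the true graph. Orchard et al. [2026] showed that one outlier sample can be enough to reject it. Their simplest tests compare the marginal outlier score of each variable with the scores of its alleged parents, and so avoid estimating conditional distributions where there are no data. The guarantees for these tests assume a polytree, no hidden confounders, known marginals, an outlier that was not selected for being anomalous, and a condition called score typicality.

The obstacle to a general theory is cancellation. Suppose two inputs of a mechanism normally move together, and the mechanism nearly subtracts one from the other. Its output then has a small variance, and a mild outlier in one input becomes an extreme outlier in the output [Li et al., 2025, Ebtekar et al., 2025]. Under confounding, the second input need not even be observed.

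Cancellation requires a mechanism that is tuned to the distribution of its inputs, which the principle of independent mechanisms regards as a coincidence. We compute how unlikely this coincidence is and use the answer as a p-value. Our results are:

- a sharp law of outlier propagation whose constant does not depend on the graph, the confounding, the distance travelled by the outlier or the number of normal samples;
- tests with false positive control on every DAG, with versions for non-linear mechanisms and for selected outliers;
- a matching lower bound for all tests in confounded linear Gaussian models.

The last result has a simple form. Suppose an outlier of size $\lambda$ reaches only variables that the candidate graph places downstream of the root cause. Suppose also that $w$ of these variables are given no affected parent. Then the graph can be rejected at level $\lambda^{-w}$, up to a logarithmic factor, and no test can reject it at a level of smaller order.

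Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the law, the tests and their optimality, and Section 5 works through examples.

## 2 Related work

Information-theoretic (IT) outlier scores are due to Budhathoki et al. [2022]. Orchard et al. [2025] introduced score typicality and bounded the growth of these scores in polytrees. They also argued that, in general linear models, scores grow for only a small fraction of root causes. Orchard et al. [2026] turned the polytree bounds into falsification tests. We reuse their ways of combining evidence across nodes and of handling unknown root causes.

Li et al. [2025] describe when a descendant has a larger $z$-score than the root cause in a fixed linear model. Ebtekar et al. [2025] derive a law for all DAGs from algorithmic independence of mechanisms. It concerns uncomputable scores, and bounds them by the *conditional* score of the root cause. Pham [2026] points out that empirical IT scores saturate outside the range of the normal data, which is one reason we work with $z$-scores.

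The closest work on confounded graphs is by Li [2026], who studies linear models with fixed coefficients under targeted covariance changes. With unrestricted coefficients, a route through an intermediary that shows no response cannot be excluded at any sample size, since a tiny response followed by a huge gain imitates a direct edge. A known bound on the gain removes this problem. We assume no such bound and instead determine the probability of the imitation. Our lower bound uses a randomised form of the same device.

Random coefficients as a model of independent mechanisms appear in Janzing et al. [2010], Janzing and Schölkopf [2018] and Besserve et al. [2018]. Exact cancellations have measure zero [Meek, 1995], whereas near-cancellations occupy a volume that grows with the graph [Uhler et al., 2013]. Our bounds do not grow because they concern ratios of scores. Perturbing a worst-case instance is the idea of smoothed analysis [Spielman and Teng, 2004]. The convexity step in Lemma 2 is of the kind used for Student statistics by Hájek [1962].

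## 3 Preliminaries

Let $X_1,\dots,X_n$ be real variables, indexed in a causal order of a DAG $\mathcal G$, with
$$X_i=F_i(\mathrm{PA}_i^{\mathcal G},N_i).\tag{1}$$
We call the parents and the noise $N_i$ the *inputs* of $X_i$. The noise terms may be dependent, so hidden confounders are allowed as long as the root causes do not affect them.

In the outlier sample $(x_1,\dots,x_n)$, the mechanisms of a set $\mathcal R$ of root causes are replaced by corrupted ones. Equation (1) continues to hold for the other $L:=n-|\mathcal R|$ variables.

Scores refer to a *reference distribution* $\mu$. This is either the distribution in the normal regime or the empirical distribution of $m\ge2$ normal samples. Let $\bar X_j$ and $\sigma_j$ be the mean and standard deviation of $X_j$ under $\mu$, and put
$$z_j:=|x_j-\bar X_j|/\sigma_j .$$
Let $\zeta_j$ be the corresponding unobserved score of $N_j$. All standard deviations are assumed positive and finite. For a Gaussian marginal, the two-sided IT score is an increasing function of $z_j$ and is asymptotic to $z_j^2/2$. We write $|a|_+:=\max(0,a)$.

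**Definition 1 (Generic mechanisms).** We consider three types of random function $F$.

- (a) *Gaussian linear:* $F(u)=\sum_j\beta_ju_j$, with independent $\beta_j\sim\mathcal N(0,b_j^2)$ and $b_j\ge0$.
- (b) *Gaussian process:* $F$ is a measurable centred Gaussian field, and $\mathbb E(F(u)-F(v))^2$ is a finite sum of terms $h\big(\sum_jw_j(u_j-v_j)^2\big)$. In each term $w_j\ge0$, and $h$ is concave and non-decreasing with $h(0)=0$.
- (c) *$\varepsilon$-perturbed:* $F(u)=\sum_jb_j(1+\varepsilon\omega_j)u_j$, where $b$ is any non-zero real vector, $0<\varepsilon\le1$, and the $\omega_j$ are independent and uniform on $[-1,1]$.

Intercepts may be added, as they do not change any score. The parameters $b,w,h$ are unknown and may themselves be random. Type (a) therefore covers Gaussian scale mixtures, such as Laplace, Student and spike-and-slab coefficients. Type (b) covers squared exponential, Matérn, rational quadratic and additive kernels with arbitrary length scales, and the noise need not be additive. Type (c) starts from any linear mechanism and lets each coefficient be uncertain by a fraction $\varepsilon$.

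Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{n+1}$ describe what is fixed before each mechanism is drawn. Thus $\mathcal F_i$ determines the earlier mechanisms and the parameters of $F_i$. It also determines the joint reference distribution and the outlier values of $X_1,\dots,X_{i-1},N_1,\dots,N_i$. We assume throughout:

1. **Independent mechanisms:** for every $i\notin\mathcal R$, the conditional distribution of $F_i$ given $\mathcal F_i$ is generic, of the type stated in the result.

The basic example is the *fully independent* model, in which all ordinary and corrupted mechanisms are drawn independently of each other and of the noise. Assumption 1 is weaker, since it lets the scales and the confounding at a node depend on earlier mechanisms. All probabilities below include the draw of the mechanisms.

**Problem statement:** subject to assumption 1, use one outlier sample to test $H_0:\hat{\mathcal G}=\mathcal G$ for a candidate DAG $\hat{\mathcal G}$, and determine how much evidence against $\hat{\mathcal G}$ any test can extract.

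## 4 Falsifying causal graphs under independent mechanisms

Proofs not given in the text are in Appendix A. For $t\ge1$ define
$$A(t):=\frac2\pi\arctan\frac1t\ \le\ \frac1t .$$
This is the probability that a standard Cauchy variable exceeds $t$ in absolute value.

### 4.1 Bounding marginal score jumps

The score of an effect is a ratio whose numerator and denominator depend on the same mechanism. The following lemma controls such ratios whatever their dependence.

**Lemma 2 (Gaussian ratio bound).** Let $U$ be a real variable and $V$ an element of a separable Hilbert space. Suppose they are jointly centred Gaussian, with $\mathbb EU^2\le\mathbb E\|V\|^2<\infty$. Then $P(|U|>t\|V\|)\le A(t)$ for all $t\ge1$.

**Theorem 3 (Arctangent law).** For mechanisms of type (a), every $i\notin\mathcal R$ and every $t\ge1$,
$$P\Big(z_i>t\,\max\{\zeta_i,\ z_j:j\in\mathrm{PA}_i^{\mathcal G}\}\ \Big|\ \mathcal F_i\Big)\le A(t).\tag{2}$$
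There is a model with three variables in which equality holds for all $t\ge1$.

In particular, a jump of size $s$ in $\log z$ has probability at most $e^{-s}$. Score typicality gives a bound of this form for IT scores on polytrees. Theorem 3 gives it on every DAG, with $\log z$ as the score.

Applying (2) along a path would lose a factor at each step. In the fully independent model there is no such loss.

**Theorem 4 (The law at any depth).** Consider the fully independent model with mechanisms of type (a).

1. Let $\mathcal B\supseteq\mathcal R$ be a set of nodes that contains the parents of its members, and let $\partial\mathcal B$ be the members with a child outside $\mathcal B$. For $i\notin\mathcal B$ and $t\ge1$,
$$P\big(z_i>t\max\{z_j,\ \zeta_k:j\in\partial\mathcal B,\ k\notin\mathcal B\}\big)\le A(t).$$
2. Let $\mathcal R=\{r\}$ and $i\ne r$, and let $\rho_i$ be the limit of $z_i/z_r$ as $x_r\to\infty$. For $t\ge1$,
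$$P(\rho_i>t)\le\frac1\pi\arcsin\frac1t .$$
For each $t$ this bound is best possible, even among unconfounded models with three variables.

Part 2 says exactly how rarely a descendant outscores a strong root cause. The probability is at most one half, and a tenfold excess has probability below $3.2\%$.

### 4.2 Non-linear mechanisms and selected outliers

For non-linear mechanisms we score the inputs on a robust scale. Let $q_j$ be the largest number such that $|X_j-X_j'|\ge q_j$ with probability at least $1/2$, for two independent draws from $\mu$. Assume $q_j>0$ and put
$$\tilde z_j:=\frac{2\sqrt{(x_j-\bar X_j)^2+\sigma_j^2}}{q_j}.$$
Define $\tilde\zeta_j$ in the same way. These are still marginal scores. For a Gaussian marginal, $\tilde z_j\approx2.1\sqrt{1+z_j^2}$.

**Theorem 5 (Non-linear arctangent law).** For mechanisms of type (b), every $i\notin\mathcal R$ and every $t\ge1$,
$$P\Big(z_i>t\,\max\{2,\ \tilde\zeta_i,\ \tilde z_j:j\in\mathrm{PA}_i^{\mathcal G}\}\ \Big|\ \mathcal F_i\Big)\le A(t).$$

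The outlier may lie arbitrarily far outside the support of the normal data.

So far the mechanisms have been centred. The next result allows any nominal coefficients, and it bounds all outliers at once. For this result, omit the outlier values from $\mathcal F_i$ in assumption 1.

**Theorem 6 (Uniform law for perturbed mechanisms).** For mechanisms of type (c) there are $\mathcal F_{i+1}$-measurable variables $\kappa_i$, $i\notin\mathcal R$, with
$$P(\kappa_i>t\mid\mathcal F_i)\le\frac{6}{\varepsilon t}\qquad(t>0),$$
such that *every* outlier sample with root causes $\mathcal R$ satisfies
$$z_i^2\le\kappa_i^2\Big(\zeta_i^2+\sum_{j\in\mathrm{PA}_i^{\mathcal G}}z_j^2\Big).$$

The outlier may therefore be chosen with full knowledge of the mechanisms, for instance because it set off an alarm downstream.

### 4.3 Falsifying causal graphs with marginal scores

The noise scores are not observed, so we replace them by a threshold $\tau\ge1$. Let $\delta$ bound the probability that $\zeta_i>\tau$ for some $i\notin\mathcal R$, using $\tilde\zeta_i$ for type (b). For the ordinary noise scores:

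- with known moments we may take $\delta=L/\tau^2$, or $\delta=Le^{-\tau^2/2}$ if the noise is Gaussian;
- with $m$ samples of Gaussian noise, $\zeta_i\sqrt{(m-1)/(m+1)}$ is the absolute value of a Student variable with $m-1$ degrees of freedom;
- selecting the outlier from several candidates multiplies these bounds by at most the number of candidates.

With $j$ ranging over $\mathrm{PA}_i^{\hat{\mathcal G}}$, define for the three types respectively
$$M_i:=\max_j\{\tau,z_j\},\qquad M_i:=\max_j\{2,\tau,\tilde z_j\},\qquad M_i:=\frac6\varepsilon\Big(\tau^2+\sum_jz_j^2\Big)^{1/2}.$$
The *jump* at $i$ is $\Delta_i:=|\log z_i-\log M_i|_+$.

**Theorem 7 (Jumps are dominated by independent exponentials).** Under $H_0$ there are independent $\mathrm{Exp}(1)$ variables $E_i$, on an extended probability space, such that
$$P(\Delta_i\le E_i\text{ for all }i\notin\mathcal R)\ge1-\delta .$$
Let $T$ be any statistic that is non-decreasing in each coordinate, and put $G(t):=P(T(E)\ge t)$. Then $\delta+G(T(\Delta))$ is a p-value for $H_0$.

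For type (a), suppose the model is fully independent and the noise terms are Gaussian and independent across nodes and samples. Then one may take $\delta=0$ with $\tau^2=(m+1)/(m-1)$, or with $\tau=1$ if the moments are known.

Write $\Delta_{\rm sum}$ and $\Delta_{\max}$ for the sum and the maximum of the jumps over $i\notin\mathcal R$. The Fisher and Tippett p-values are
$$p_{\rm sum}=\delta+e^{-\Delta_{\rm sum}}\sum_{l=0}^{L-1}\frac{\Delta_{\rm sum}^l}{l!},\qquad p_{\max}=\delta+1-(1-e^{-\Delta_{\max}})^L.\tag{3}$$
The binomial test carries over in the same way. Given the scores, all jumps are computed in one pass over the edges of $\hat{\mathcal G}$. For types (a) and (b), the same proof allows each positive jump to be increased to $-\log A(z_i/M_i)$.

### 4.4 Power guarantees and optimality

The p-values in (3) decay only polynomially in the size of the outlier. We now show that under confounding this is unavoidable, and that the sum of the jumps gives the best exponent.

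Let $\mathcal P_0$ be the family of data distributions allowed by $H_0$ with mechanisms of type (a) and with noise vectors that, given the model, are i.i.d. Gaussian across samples. Marginal means and variances are known, and all data are standardised. A test sees the signed scores $Z=(Z_1,\dots,Z_n)$ of the outlier, together with normal data $\mathcal D$. We allow two cases:

- $\mathcal D$ consists of a fixed number $m\ge0$ of joint samples;
- $\mathcal D$ is the exact correlation matrix, from which every conditional score can be computed.

**Definition 8 (Outlier profile).** A family of data distributions $Q_\lambda$ has *profile* $s\in[0,\infty)^n$ if the law of $\big(\mathcal D,(\lambda^{-s_i}Z_i)_i\big)$ converges in total variation, as $\lambda\to\infty$, to a law with a Lebesgue density.

Correlation matrices are parametrised here by their entries below the diagonal. Informally, variable $i$ has a score of order $\lambda^{s_i}$. Let $\hat D$ consist of $\mathcal R$ and its descendants in $\hat{\mathcal G}$. Put $J(s):=\infty$ if $s_i>0$ for some $i\notin\hat D$. Otherwise put
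$$J(s):=\sum_{i\notin\mathcal R}\Big|s_i-\max_{j\in\mathrm{PA}_i^{\hat{\mathcal G}}}s_j\Big|_+,\qquad\max\emptyset:=0 .$$

For a level $\alpha$, set $\tau=\sqrt{2\log(4n/\alpha)}$ and $\delta=\alpha/4$. Let $\phi_\alpha$ reject if $p_{\rm sum}\le3\alpha/4$ or if $z_i>\tau$ for some $i\notin\hat D$. This test ignores $\mathcal D$.

**Theorem 9 (Optimal evidence against a causal graph).** The test $\phi_\alpha$ has level $\alpha$ on $\mathcal P_0$. Let $\hat{\mathcal G}$ be any DAG, let $Q_\lambda$ have profile $s$, and write $J=J(s)$.

1. If $0<J<\infty$ and $\alpha_\lambda\ge\lambda^{-J}(\log\lambda)^{2n}$, the power of $\phi_{\alpha_\lambda}$ against $Q_\lambda$ tends to one. If $J=\infty$, the same holds whenever $\alpha_\lambda\ge\lambda^{-c}$ for some $c$.
2. If $J<\infty$ and $\alpha_\lambda=o(\lambda^{-J})$, the power of every sequence of tests with levels $\alpha_\lambda$ on $\mathcal P_0$ tends to zero.
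3. For tests that use only $Z$, part 2 holds even if the level is required only on fully independent models with a single hidden confounder.

For a linear alternative, the exponent can be read off the two graphs. Let $\mathcal R=\{r\}$, and let $D$ consist of $r$ and its descendants in the true graph. Call $i\in D\setminus\{r\}$ an *orphan* if none of its parents in $\hat{\mathcal G}$ lies in $D$.

**Corollary 10 (The exponent counts orphans).** Let the true model be linear, with independent edge and noise coefficients that have densities. Let the noise be independent of the coefficients and Gaussian with a non-singular covariance matrix. If $\mathcal D$ is the correlation matrix, let that covariance matrix itself be drawn from a density. Shift $X_r$ by $\lambda\theta$, where $\theta$ is independent and has a density.

Then Theorem 9 applies. The exponent $J$ is the number of orphans if $D\subseteq\hat D$, and is infinite otherwise.

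Thus a single outlier can falsify $\hat{\mathcal G}$, with both error probabilities tending to zero, if and only if there is an orphan. To see this, note that without orphans one can follow parents in $\hat{\mathcal G}$ within $D$ back to $r$. Hence $D\subseteq\hat D$ and $J=0$.

**Remark 11 (An assumption on the mechanisms is needed).** Suppose a test had to be valid for every *fixed* choice of coefficients. The argument of Li [2026] then shows that its power is at most its level whenever $D\subseteq\hat D$.

Indeed, let $\Sigma$ be the true covariance matrix and $e$ the true mean shift. Move $e$ slightly so that it has no zeros on $\hat D$. Give each $i\in\hat D\setminus\{r\}$ one active parent $j\in\hat D$, with coefficient $\hat B_{ij}=e_i/e_j$, and take the noise covariance $(I-\hat B)\Sigma(I-\hat B)^\top$. This model on $\hat{\mathcal G}$ reproduces the data distribution to any accuracy in total variation.

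### 4.5 Falsifying causal graphs without knowing the root causes

Suppose we know only that $|\mathcal R|\le k$. The leave-$k$-out construction of Orchard et al. [2026] applies to our tests, and it loses nothing in the exponent. Let $\phi_\alpha^{\mathcal C}$ and $J_{\mathcal C}$ be defined with $\mathcal C$ in place of $\mathcal R$.

**Proposition 12 (Leave-$k$-out is optimal).** Reject if $\phi_\alpha^{\mathcal C}$ rejects for every $\mathcal C$ of size $k$. This test has level $\alpha$ on the union of the corresponding null families. Parts 1 and 2 of Theorem 9 hold with $J=\min_{|\mathcal C|=k}J_{\mathcal C}(s)$.

*Proof.* A null model with root causes $\mathcal R$ is also a null model for each $\mathcal C\supseteq\mathcal R$, which gives the level. For part 1, apply Theorem 9 to each of the finitely many sets $\mathcal C$. For part 2, apply it to a minimising set. ∎

## 5 Examples

**A triangle.** Let the noise terms be independent standard Gaussians, and let
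$$X_1=N_1,\qquad X_2=X_1+\eta N_2,\qquad X_3=\beta X_2+\gamma X_1+\eta\beta_0N_3,\tag{4}$$
with $\beta,\gamma,\beta_0$ independent standard Gaussians. Inject a strong outlier at $X_2$. The ratio of the IT scores of $X_3$ and $X_2$ tends to $\rho_3^2$, so the IT score jump at $X_3$ diverges whenever $\rho_3>1$. As $\eta\to0$,
$$P(\rho_3>1)\to P(|\beta|>|\beta+\gamma|)=\frac{\arctan2}{\pi}\approx0.35 .$$
Tests designed for polytrees would therefore reject this true graph about a third of the time, at any fixed nominal level. The tests in (3) keep their level.

**A silent intermediary.** Let the true edges be $1\to3$ and $1\to4$, and let the candidate have the edges $1\to2$, $2\to3$ and $2\to4$. Under confounding, both graphs fit every Gaussian distribution. By Remark 11, a test that is valid for all fixed coefficients gains nothing from an outlier at $X_1$ either. Under independent mechanisms, nodes 3 and 4 are orphans, and the best attainable level is $\lambda^{-2}$ up to logarithmic factors.

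**Sizes.** The tests need strong outliers. With $\delta=0$ and the sharp form of the jump, a node chosen in advance is significant at the $5\%$ level when $z_i/M_i$ exceeds about $12.7$. The largest of 19 such ratios must exceed about $236$.

## 6 Conclusion

Under independent mechanisms, weak outliers rarely cause strong ones on every DAG, with or without hidden confounders. The amplification has a Cauchy tail, and the resulting tests need only marginal scores. In confounded linear Gaussian models, these tests extract all the evidence in a strong outlier, up to logarithmic factors.

Our error probabilities average over the mechanisms. Assumption 1 replaces score typicality and is not implied by it. Optimality is proved only for linear Gaussian models in which the null allows confounding. We have not determined the best exponent for tests that use joint data under the smaller, fully independent null, or for several outliers used together.

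## A Proofs

### A.1 Proof of Lemma 2

If $\mathbb E\|V\|^2=0$, then $U=0$ and there is nothing to prove. Otherwise rescale so that $\mathbb E\|V\|^2=1$.

First let $V$ be finite-dimensional. Write $U=a^\top g$ and $\|V\|^2=g^\top Cg$, where $g$ is a standard Gaussian vector, $C\succeq0$ and $\|a\|^2\le\operatorname{tr}C=1$. The event in question is $g^\top Qg>0$, with $Q=aa^\top-t^2C$.

The form $Q$ is non-positive on $a^\perp$, so it has at most one positive eigenvalue. If it has none, the probability is zero. Otherwise call that eigenvalue $\ell_0$ and the others $-\ell_1,\dots,-\ell_k\le0$. Since $Q\preceq aa^\top$, we have $\ell_0\le1$. Taking traces,
$$\ell:=\sum_{j\ge1}\ell_j=\ell_0+t^2-\|a\|^2\ge\ell_0+t^2-1\ge t^2\ell_0 .$$
The last step is $(t^2-1)(1-\ell_0)\ge0$.

Let $g_0,\dots,g_k$ be the coordinates of $g$ in an eigenbasis. The function $H(y):=P(g_0^2>y)$ is convex on $[0,\infty)$, because the $\chi_1^2$ density is decreasing. Jensen's inequality with weights $\ell_j/\ell$ gives
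$$P(g^\top Qg>0)=\mathbb E\,H\Big(\sum_{j\ge1}\frac{\ell_j}{\ell}\cdot\frac{\ell}{\ell_0}g_j^2\Big)\le\mathbb E\,H\Big(\frac{\ell}{\ell_0}g_1^2\Big)\le P(g_0^2>t^2g_1^2)=A(t).$$

In general, let $V_k$ be the projection of $V$ on the first $k$ vectors of an orthonormal basis, so that $c_k^2:=\mathbb E\|V_k\|^2\uparrow1$. For $t>1$ and large $k$, apply the finite-dimensional case to $(U,V_k/c_k)$:
$$P(|U|>t\|V\|)\le P(|U|>t\|V_k\|)\le A(tc_k).$$
Let $k\to\infty$. The case $t=1$ follows by letting $t\downarrow1$. ∎

### A.2 Proof of Theorem 3

We use the following notation here and below. Let $I$ be the vector of inputs of $X_i$ under $\mu$, and let $u$ be its value in the outlier sample. The index $j$ runs over all inputs, including the noise. Put
$$U=F_i(u)-\mathbb E_\mu F_i(I),\qquad V=F_i(I)-\mathbb E_\mu F_i(I).$$
We regard $V$ as an element of $L^2$ of the law of $I$. Then $z_i=|U|/\|V\|$.

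Given $\mathcal F_i$, the pair $(U,V)$ is linear in the coefficients and hence centred Gaussian. Let $M$ be the largest input score. The coefficients are uncorrelated, so the covariances between inputs drop out:
$$\mathbb EU^2=\sum_jb_j^2\sigma_j^2z_j^2\le M^2\sum_jb_j^2\sigma_j^2=\mathbb E\|MV\|^2 .$$
Lemma 2, applied to $(U,MV)$, gives (2).

For equality, let $X_1=X_2$ in the normal regime, with mean zero and variance one. Let both be root causes, with $x_1=-x_2=\lambda$. Let $X_3=\beta_1X_1+\beta_2X_2$ with standard Gaussian coefficients, and let $N_3$ be bounded so that $\zeta_3\le\lambda$. Then $z_3/\lambda=|\beta_1-\beta_2|/|\beta_1+\beta_2|$, which is the absolute value of a standard Cauchy variable. ∎

### A.3 Proof of Theorem 4

*Part 1.* Write $\beta_{kj}$ for the coefficient of the edge $j\to k$, and $\beta_{k0}$ for that of $N_k$. Condition on the noise, on all scales, on all mechanisms in $\mathcal B$, and on the coefficients of edges with both ends outside $\mathcal B$.

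This fixes the variables in $\mathcal B$, both under $\mu$ and in the outlier sample. It also fixes the total effect $T_k$ of each $k\notin\mathcal B$ on $X_i$, since no edge enters $\mathcal B$. Up to an intercept,
$$X_i=\sum_{j\in\partial\mathcal B}\Big(\sum_{k\notin\mathcal B}T_k\beta_{kj}\Big)X_j+\sum_{k\notin\mathcal B}T_k\beta_{k0}N_k,\tag{5}$$
and the same equation holds in the outlier sample. The coefficients in (5) are linear in disjoint sets of the remaining $\beta$'s, so they are independent centred Gaussians. Thus (5) is a mechanism of type (a), and the argument of A.2 applies.

*Part 2.* If $i$ is not a descendant of $r$, then $\rho_i=0$. Otherwise let $\mathcal B$ consist of $r$ and its non-descendants, and condition as above. Write (5) as $X_i=TX_r+Y$, so that $\rho_i=|T|\sigma_r/\sigma_i$.

The variable $W:=\operatorname{Cov}_\mu(Y,X_r)/\sigma_r^2$ is centred Gaussian and independent of $T$. By Cauchy–Schwarz, $\sigma_i\ge\sigma_r|T+W|$. If $T$ or $W$ has variance zero, then $\rho_i\le1$. Otherwise $W/T=cC$, with $c>0$ and $C$ standard Cauchy. For $t>1$,
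$$P(\rho_i>t)\le P(|1+cC|<1/t)=\frac1\pi\arctan\frac{2c/t}{c^2+1-t^{-2}}\le\frac1\pi\arctan\frac1{\sqrt{t^2-1}}=\frac1\pi\arcsin\frac1t .$$
The second inequality is an equality when $c^2=1-t^{-2}$.

For sharpness, take (4) with $\gamma\sim\mathcal N(0,1-t^{-2})$ and let $\eta\to0$. Then $\rho_3\to|\beta|/|\beta+\gamma|$, and a random coefficient on $N_1$ does not change this limit. The bound and its sharpness at $t=1$ follow by letting $t\downarrow1$. ∎

### A.4 Proof of Theorem 5

Condition on $\mathcal F_i$ and use the notation of A.2. The variance $\mathbb E(F_i(u)-F_i(v))^2$ grows at most quadratically, and the inputs have finite variance. Hence $(U,V)$ is well defined and centred Gaussian, with finite second moments.

Let $M$ be the maximum in the statement, so that $M^2/4\ge1$. Below, $\sum_h$ runs over the terms in Definition 1(b), and $W_h:=\sum_jw_jq_j^2$ uses the weights of that term.

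By the definition of the robust scores, $\mathbb E_\mu(u_j-I_j)^2\le M^2q_j^2/4$. Two applications of Jensen's inequality give
$$\mathbb EU^2\le\sum_h\mathbb E_\mu h\Big(\sum_jw_j(u_j-I_j)^2\Big)\le\sum_hh\Big(\frac{M^2}4W_h\Big)\le\frac{M^2}4\sum_hh(W_h).$$
The last step uses concavity and $h(0)=0$.

Let $I'$ be an independent copy of $I$, and let $\chi_j$ indicate the event $|I_j-I_j'|\ge q_j$. Then $\mathbb E\chi_j\ge1/2$. Concavity gives $h(\vartheta W_h)\ge\vartheta h(W_h)$ for $\vartheta\in[0,1]$. Therefore, whatever the dependence between the inputs,
$$\mathbb E\|V\|^2=\frac12\sum_h\mathbb E\,h\Big(\sum_jw_j(I_j-I_j')^2\Big)\ge\frac12\sum_h\mathbb E\,h\Big(\sum_jw_jq_j^2\chi_j\Big)\ge\frac14\sum_hh(W_h).$$
Thus $\mathbb EU^2\le\mathbb E\|MV\|^2$, and Lemma 2 applies. ∎

### A.5 Proof of Theorem 6

Ball [1986] proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, for $w\ne0$, the density of $\sum_jw_j\omega_j$ is at most $1/(\sqrt2\|w\|)$.

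Condition on $\mathcal F_i$, and absorb the standard deviations of the inputs into $b$. The standardised inputs are unit vectors $v_j\in L^2(\mu)$. Put
$$\beta_j=b_j(1+\varepsilon\omega_j),\qquad Y=\sum_j\beta_jv_j,\qquad\kappa_i=\|\beta\|/\|Y\| .$$
Since $\sigma_i=\|Y\|$, the bound on $z_i$ is the Cauchy–Schwarz inequality, and it holds for every outlier.

As $\|\beta\|\le2\|b\|$, the event $\kappa_i>t$ implies $\|Y\|\le\varrho\|b\|$, where $\varrho=2/t$. Let $g$ be an independent standard Gaussian vector in the span of the $v_j$, and put $w_j=b_j\langle v_j,g\rangle$. Then $\mathbb E\|w\|^2=\|b\|^2$, and $w\ne0$ almost surely. We bound the probability of the event
$$\mathcal E=\{|\langle Y,g\rangle|\le\varrho\|w\|\}$$
in two ways.

- Fix $\omega$ with $\|Y\|\le\varrho\|b\|$. Lemma 2, applied to $(\langle Y,g\rangle,\varrho w)$ at threshold one, shows that $\mathcal E$ has conditional probability at least $1/2$.
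- Fix $g$. Then $\langle Y,g\rangle=\sum_jw_j+\varepsilon\sum_jw_j\omega_j$. By Ball's theorem, $\mathcal E$ has conditional probability at most $\sqrt2\varrho/\varepsilon$.

Hence $P(\kappa_i>t)\le2\sqrt2\varrho/\varepsilon=4\sqrt2/(\varepsilon t)\le6/(\varepsilon t)$. ∎

### A.6 Proof of Theorem 7

For types (a) and (b), define $\Delta_i^\circ$ like $\Delta_i$, but with the noise score added to the maximum in $M_i$. For type (c), put $\Delta_i^\circ=|\log(\varepsilon\kappa_i/6)|_+$. In every case $\Delta_i^\circ$ is $\mathcal F_{i+1}$-measurable, and Theorems 3, 5 and 6 give
$$P(\Delta_i^\circ>s\mid\mathcal F_i)\le e^{-s}\qquad(s\ge0).$$
Taking limits gives the same bound for the event $\Delta_i^\circ\ge s$. Outside an event of probability at most $\delta$, we have $\Delta_i\le\Delta_i^\circ$ for all $i\notin\mathcal R$.

Let $\upsilon_i$ be additional independent uniform variables on $[0,1]$, and form the randomised probability integral transform
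$$W_i=\Big[P(\Delta_i^\circ>s\mid\mathcal F_i)+\upsilon_iP(\Delta_i^\circ=s\mid\mathcal F_i)\Big]_{s=\Delta_i^\circ}.$$
Given $\mathcal F_i$ and the earlier $\upsilon_j$, the variable $W_i$ is uniform and the earlier $W_j$ are fixed. So the $W_i$ are independent and uniform. Since $W_i\le e^{-\Delta_i^\circ}$, the variables $E_i=-\log W_i$ have the required properties.

When $\Delta\le E$ coordinatewise, $G(T(\Delta))\ge G(T(E))$. For $\alpha\ge\delta$ it follows that
$$P\big(\delta+G(T(\Delta))\le\alpha\big)\le\delta+P\big(G(T(E))\le\alpha-\delta\big)\le\alpha .$$
For $\alpha<\delta$ the event is empty.

For the last claim, condition on the earlier variables and on the noise coefficient $\beta_{i0}$, but not on the values of $N_i$. The pair $(U,V)$ is still centred Gaussian. If $\beta_{i0}N_i$ has variance $v$, the noise contributes $v(m+1)/m$ to $\mathbb EU^2$ and $v(m-1)/m$ to $\mathbb E\|V\|^2$. With known moments it contributes $v$ to $\mathbb EU^2$ and the constant $v$ to $\|V\|^2$. That constant is the limit in probability of $v\chi_k^2/k$, so Lemma 2 still applies by passing to the limit.

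In both cases $\mathbb EU^2\le M_i^2\,\mathbb E\|V\|^2$. The tail bound therefore holds for $\Delta_i$ itself, given the earlier jumps, and the coupling needs no exceptional event. ∎

### A.7 Proof of Theorem 9

**Level.** Under $\mathcal P_0$, each $\zeta_i$ with $i\notin\mathcal R$ and each $z_i$ with $i\notin\hat D$ is the absolute value of a standard Gaussian. Since $ne^{-\tau^2/2}=\alpha/4$, the choice of $\delta$ is valid. The two rejection events therefore have probabilities at most $3\alpha/4$ and $\alpha/4$.

**Part 1.** Put $a_i=\lambda^{s_i}$ and $\xi_i=Z_i/a_i$. The limit law of $\xi$ has a density, so $\log z_i=s_i\log\lambda+O_P(1)$. Also $\tau=O(\sqrt{\log\lambda})$. If $J=\infty$, some $z_i$ with $i\notin\hat D$ exceeds $\tau$ with probability tending to one. Otherwise
$$\Delta_{\rm sum}\ge J\log\lambda-\tfrac L2\log\log\lambda-O_P(1).$$
The Erlang tail in (3) is decreasing, and its value at $x$ is at most $e^{-x}(1+x)^{L-1}$. Hence
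$$p_{\rm sum}-\delta=O_P\big(\lambda^{-J}(\log\lambda)^{3L/2-1}\big)=o_P(\alpha_\lambda).$$

**Part 2.** Let $\mathcal O$ be the open set of pairs $(\mathcal D,\xi)$ in which every $\xi_i\ne0$ and, in the case of a correlation matrix, $\mathcal D$ is non-singular. We construct $P_\lambda\in\mathcal P_0$ with the following property.

$(\ast)$ For each compact $K\subset\mathcal O$ there is $c_K>0$ such that, for all $\lambda\ge1$, the law of $(\mathcal D,\xi)$ under $P_\lambda$ dominates $c_K\lambda^{-J}$ times Lebesgue measure on $K$.

This suffices. By $(\ast)$, a test $\phi_\lambda$ of level $\alpha_\lambda$ satisfies $\int_K\phi_\lambda\le\alpha_\lambda\lambda^J/c_K\to0$. Let $Q$ be the limit law in Definition 8. It is absolutely continuous, so $\int_K\phi_\lambda\,dQ\to0$. Convergence in total variation then bounds the limiting power by $Q(K^c)$, which can be made arbitrarily small.

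*Construction.* Index the nodes in a causal order of $\hat{\mathcal G}$. Each $i\in\hat D\setminus\mathcal R$ has a parent in $\hat D$, and $s$ vanishes outside $\hat D$. We can therefore choose a parent $\pi=\pi(i)\in\hat D$ that maximises $s$ among all parents of $i$. Put $b_i=a_i/a_\pi$ for these nodes and $b_i=0$ for the others. Then
$$\prod_i(1+b_i)\le2^n\lambda^J.\tag{6}$$

Let $Y$ be a hidden standard Gaussian vector, drawn afresh for each sample. We define the normal regime recursively, writing $X_j^*$ for the standardised version of $X_j$ as a linear form in $Y$:
$$N_i=Y_i+\sum_{j<i}\gamma_{ij}X_j^*(Y),\qquad X_i=b_ig_i\,X_{\pi(i)}/\sigma_{\pi(i)}+g_i'N_i .$$
The first term of $X_i$ is absent when $b_i=0$. The variables $g_i,g_i',\gamma_{ij}$ are independent centred Gaussians. All have variance one, except that $\gamma_{i\pi(i)}$ has variance $(1+b_i)^2$.

In the outlier sample, the noise is the same linear function of a fresh copy of $Y$. Each root cause $r$ is shifted by $a_ry_r$ standard deviations, with independent standard Gaussian $y_r$. The pair $(g_i,g_i')$ is independent of everything earlier and of $N_i$. So assumption 1 holds, and the data distribution $P_\lambda$ lies in $\mathcal P_0$.

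*Reparametrisation.* The variables $C_i=g_i/g_i'$ are standard Cauchy. The event that all $g_i'$ are positive has probability $2^{-n}$. It is independent of the $C_i$, the $\gamma_{ij}$, the $y_r$ and all copies of $Y$. Condition on this event.

Put $u_{ij}=\gamma_{ij}$, except that $u_{i\pi(i)}=\gamma_{i\pi(i)}+b_iC_i$. Then
$$X_i^*=\frac1{d_i}\Big(Y_i+\sum_{j<i}u_{ij}X_j^*\Big),$$
where the normalising constant $d_i\ge1$ is a smooth function of $u$ that does not involve $\lambda$.

The correlation matrix is thus a function $\Sigma(u)$. This map is a diffeomorphism onto the non-singular correlation matrices. Its inverse takes $u_{ij}$ to be the coefficient of $X_j^*$ in the regression of $X_i^*$ on its predecessors, divided by the residual standard deviation.

The standardised outlier is $Z_i=W_i+a_iy_i$, where $W\sim\mathcal N(0,\Sigma(u))$ is the sample that would have been seen without the shifts. Here $y_i=0$ outside $\hat D$, and
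$$y_i=C_i\,y_{\pi(i)}/d_i\qquad(i\in\hat D\setminus\mathcal R).$$

*Density bound.* Let $f$ and $\varphi$ be the standard Cauchy and Gaussian densities. For $i\in\hat D\setminus\mathcal R$, the density of $(u_{i\cdot},y_i)$ given the earlier $(u_{j\cdot},y_j)$ is
$$f(c)\,\frac{d_i}{|y_\pi|}\cdot\frac1{1+b_i}\,\varphi\Big(\frac{u_{i\pi}-b_ic}{1+b_i}\Big)\prod_{j<i,\ j\ne\pi}\varphi(u_{ij}),\qquad c=\frac{y_id_i}{y_\pi}.$$
The argument of the first $\varphi$ is at most $\max(|u_{i\pi}|,|c|)$ in absolute value, whatever the value of $b_i$. On a compact set where no $y_j$, $j\in\hat D$, vanishes, this density is therefore at least a constant times $1/(1+b_i)$. The remaining nodes contribute standard Gaussian densities.

Given $(u,y)$, the vector $W$ and the normal samples are independent with law $\mathcal N(0,\Sigma(u))$. By (6), the joint density of $u$, $y_{\hat D}$, $W$ and the samples is at least a constant times $\lambda^{-J}$ on every compact set where the coordinates of $y_{\hat D}$ are non-zero.

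Now $\xi_i=W_i$ outside $\hat D$, and $\xi_i=y_i+W_i/a_i$ on $\hat D$. Replacing $y_{\hat D}$ by $\xi_{\hat D}$ has Jacobian one. Let $2\varrho>0$ be the minimum of all $|\xi_i|$ on $K$, and integrate over $|W_i|\le\varrho$ for $i\in\hat D$. Since $a_i\ge1$, the corresponding $y_i$ stay in a fixed compact set away from zero.

If $\mathcal D$ consists of samples, also integrate $u$ over the unit cube. If $\mathcal D=\Sigma(u)$, change variables by the diffeomorphism. In both cases we obtain $(\ast)$.

**Part 3.** We prove $(\ast)$ for $\xi$ alone, using a different null model. Keep $\pi(i)$ and $b_i$. Let all nodes of $\hat D$ share one standard Gaussian noise variable $H$. Give the other nodes independent Gaussian noise and no active parents. On $\hat D$ we then have $X_i=k_iH$ in the normal regime and $x_i=k_iH^0+e_i$ in the outlier sample, where $H^0$ is a fresh copy of $H$.

For a root cause, draw $k_r\sim\mathcal N(0,a_r^{-2})$ and $e_r\sim\mathcal N(0,1)$ independently. For $i\in\hat D\setminus\mathcal R$, put
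$$X_i=\beta_iX_\pi+\beta_{i0}H,\qquad\beta_i\sim\mathcal N(0,1),\quad a_i\beta_{i0}\sim\mathcal N\big(0,(1+b_i)^2\big).$$
All coefficients are independent with deterministic scales, so the model is fully independent. With $v_i=a_ik_i$,
$$e_i=\beta_ie_\pi,\qquad v_i=b_i\beta_iv_\pi+a_i\beta_{i0}.$$
The conditional density of $(e_i,v_i)$ is
$$\frac{\varphi(e_i/e_\pi)}{|e_\pi|}\cdot\frac1{1+b_i}\,\varphi\Big(\frac{v_i-b_iv_\pi e_i/e_\pi}{1+b_i}\Big).$$
Suppose all $v_j$ lie in $[1,2]$ and all $e_j$ lie in a compact set away from zero. Then this density is at least a constant times $1/(1+b_i)$, and $\xi_i=e_i/v_i+H^0/a_i$.

Replace $e$ by $\xi_{\hat D}$, which multiplies the density by $\prod_iv_i\ge1$. Integrate over $v\in[1,2]^{\hat D}$ and $|H^0|\le\varrho$. The coordinates outside $\hat D$ are independent standard Gaussians, so (6) gives $(\ast)$. ∎

### A.8 Proof of Corollary 10

It suffices to show that the profile is the indicator of $D$, since $J$ then takes the stated value. Let $T_i$ be the total effect of $X_r$ on $X_i$, with $T_r=1$, and put $y_i=\theta T_i/\sigma_i$. The standardised outlier is $Z=W+\lambda y$, where $W$ is a standardised normal sample and $y$ vanishes outside $D$. We first show that $(\mathcal D,W,y_D)$ has a density.

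Suppose $\mathcal D$ consists of samples. Condition on the noise covariance and on the coefficients of all nodes outside $D\setminus\{r\}$. Then $y_r=\theta/\sigma_r$ has a density.

Proceed through $D\setminus\{r\}$ in causal order. Node $i$ has a true parent $j\in D$, and by induction $T_j\ne0$ almost surely. Condition also on $\theta$, on the earlier coefficients, and on all coefficients of node $i$ except $\beta_{ij}$. As a function of $\beta_{ij}$, the variable $y_i$ is a non-constant affine function divided by the square root of a strictly positive quadratic. It is therefore analytic and non-constant, so it has a conditional density.

Hence $y_D$ has a density. Given the model and $\theta$, the pair $(\mathcal D,W)$ is non-singular Gaussian, which proves the claim in this case.

Suppose $\mathcal D$ is the correlation matrix. The same induction shows that $(\theta T_i)_{i\in D}$ has a density. Given $\theta$ and all coefficients, the covariance matrix of $X$ is an invertible linear image of the noise covariance matrix, and so it also has a density. Passing to the correlation matrix, the standard deviations and $y_D$ is a diffeomorphism. Finally, $W$ has a conditional density given all of these, which proves the claim.

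The map $(\mathcal D,W,y_D)\mapsto(\mathcal D,W,y_D+W_D/\lambda)$ is linear, preserves volume and tends to the identity. Approximating the density in $L^1$ by continuous functions of compact support shows that the image laws converge in total variation. Dropping the coordinates $W_D$ leaves $(\mathcal D,\xi)$, as Definition 8 requires. ∎
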